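# Stirred Schrödinger Bridge Matching: Convergence Rates That Do Not Depend on the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Markovian Fitting (IMF) computes Schrödinger bridges by regression and simulation while keeping both marginals exact. It slows down as the noise level $\sigma$ decreases, which is the regime in which the bridge approximates Optimal Transport (OT). We remove this slowdown by adding to each Markovian projection a *stirring* term, a marginal-preserving drift and diffusion fitted by one further least-squares problem. For smooth strongly log-concave marginals on $\mathbb R^d$ with condition number $\kappa$, each iteration contracts the Kullback–Leibler divergence to the bridge by $1-c/(\kappa^8d)$, down to an error exponentially small in $d/\sigma^2$. This holds from every coupling of finite entropy, uniformly as $\sigma\to0$. Any fixed accuracy is then reached in $O(\log(1/\sigma))$ iterations, whereas IMF can need $\sigma^{-2}$ iterations even between standard Gaussians. For arbitrary marginals with finite second moments, the excess transport cost is $O(n^{-1/2})$ after $n$ iterations, and it decays geometrically if the Brenier map is bi-Lipschitz. These last two rates are dimension-free and hold up to a bias that vanishes with $\sigma$.

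## 1 Introduction

Diffusion and flow models transport one distribution to another by fitting a drift and simulating it. The resulting coupling is generally not optimal, and it is natural to try to improve it by repeating the procedure. Rectified Flow (Liu et al., 2022) does so without noise, but has non-optimal fixed points. Iterative Markovian Fitting (Shi et al., 2023; Peluchetti, 2023) adds Brownian noise of size $\sigma$ and converges to the Schrödinger Bridge (SB), the solution of entropy-regularized OT.

Noise plays two conflicting roles here. It must be small for the SB to be close to OT, yet it is what moves IMF away from the fixed points of Rectified Flow. Shi et al. (2023) name the difficulty of small $\sigma$ as a limitation of their method. The exponential rates of Gentiloni Silveri et al. (2025) require large noise. Iterative Proportional Fitting (IPF), the classical alternative, has contraction factor $1-\Theta(\sigma^2)$ already for Gaussians (Chizat et al., 2024).

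We show that regression and simulation can reach the SB at a rate that does not degrade as $\sigma\to0$. Many Markov processes share a given flow of marginals, and IMF uses only one of them. We choose a better one, and make three contributions.

1. We introduce the *stirred Markovian projection*. It preserves the marginals, and its improvement of the SB objective is bounded below by the decrease of a least-squares loss. This loss is evaluated on the previous iterate, without simulating the new one (Proposition 2).
2. For smooth strongly log-concave marginals, we prove global geometric convergence in Kullback–Leibler divergence at a noise-independent rate (Theorem 5). IMF has no such rate (Proposition 7).
3. For all marginals with finite second moments, we prove convergence to the SB (Theorem 4) and dimension-free rates for the transport cost (Theorem 6).

**Notations.** The marginals $\mu,\nu$ are probability measures on $\mathbb R^d$ with finite second moments. The time horizon is $1$ and $\varepsilon=\sigma^2>0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm of a random variable, $h$ for differential entropy and $I$ for mutual information. The letters $c,C$ denote positive universal constants.

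## 2 Schrödinger Bridges and Markovian Fitting

### 2.1 Schrödinger Bridges and Optimal Transport

For a coupling $\Pi$ of $\mu$ and $\nu$, and $(X,Y)\sim\Pi$, define
$$
\mathsf C(\Pi)=\tfrac12\big(\mathbb E|X-Y|^2-W_2^2(\mu,\nu)\big),\qquad \mathsf J(\Pi)=\mathsf C(\Pi)+\varepsilon I(X;Y).
$$
The static SB $\Pi^\star$ is the unique minimizer of $\mathsf J$. It is also the only coupling whose density with respect to $\mu\otimes\nu$ has the form $a(x)b(y)e^{x\cdot y/\varepsilon}$, and (Nutz, 2022)
$$
\mathsf J(\Pi)-\mathsf J(\Pi^\star)=\varepsilon\,\mathrm{KL}(\Pi|\Pi^\star).\tag{1}
$$
The dynamic SB joins the endpoints of $\Pi^\star$ by Brownian bridges. Adding the same bridges to $\Pi$ leaves the divergence unchanged, so we work with couplings.

### 2.2 Iterative Markovian Fitting

Let $(\mathbf X_t)_{t\in[0,1]}$ be a Brownian bridge of volatility $\sigma$ from $X$ to $Y$. With $s=(1-t)/t$, the process $\mathbf X_t/t$ becomes
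$$
Z_s=Y+sX+\sigma B_s,\tag{2}
$$
where $B$ is a Brownian motion independent of $(X,Y)$. Let $\rho_s$ be the density of $Z_s$, and set
$$
\bar x_s(z)=\mathbb E[X\mid Z_s=z],\qquad \zeta_s(z)=\varepsilon\nabla\log\rho_s(z)=-\tfrac{\sigma}{s}\mathbb E[B_s\mid Z_s=z].
$$
Both are solutions of least-squares regressions. In these coordinates, the Markovian projection runs $s$ down from $\infty$ to $0$, with drift $\zeta_s-\bar x_s$ and volatility $\sigma$. IMF keeps the endpoints of this diffusion and repeats.

## 3 Stirred Markovian Projection

**Stirring.** Fix any $S\in[1,\infty)$. Call a function of $(s,z)$ *regular* if it and all its $z$-derivatives are $C^1$. For $s>0$, the functions $\rho,\bar x,\zeta$ are regular by dominated convergence.

A *stirring field* is a regular, compactly supported map $\Gamma:(0,S)\times\mathbb R^d\to\mathbb R^{d\times d}$ with $\Gamma+\Gamma^\top\succeq0$. Its drift is
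$$
m^\Gamma_i=\rho^{-1}\sum_j\partial_j(\rho\,\Gamma_{ij}).
$$

**Definition 1.** Sample $(X,Z_S)$ from (2) and an independent Brownian motion $B'$. Starting from $U_0=Z_S$, solve on $[0,S]$
$$
\mathrm dU_\tau=(\zeta-\bar x+m^\Gamma)_{S-\tau}(U_\tau)\,\mathrm d\tau+(\varepsilon\,\mathrm{Id}+\Gamma+\Gamma^\top)^{1/2}_{S-\tau}(U_\tau)\,\mathrm dB'_\tau.\tag{3}
$$
The *stirred Markovian projection* of $\Pi$ is $\Pi^\Gamma=\mathrm{Law}(X,U_S)$.

For $\Gamma=0$ this is the Markovian projection on the bridge times $[1/(1+S),1]$. We choose $\Gamma$ using the loss
$$
\mathcal L(\Gamma)=\int_0^S\mathbb E\big|X-m^\Gamma_s(Z_s)\big|^2\,\mathrm ds.\tag{4}
$$
This is a convex quadratic function of $\Gamma$, and the constraint on $\Gamma$ is pointwise.

Let $p_s(\cdot|x)$ be the density of $Z_s$ given $X=x$. The failure of the Markov property is measured by
$$
r_s=\varepsilon\nabla\log p_s(Z_s|X)-\zeta_s(Z_s)-\big(X-\bar x_s(Z_s)\big).
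$$

**Proposition 2.** *Let $\mathsf J(\Pi)<\infty$. For every stirring field, (3) has a unique solution, $\Pi^\Gamma$ is a coupling of $\mu$ and $\nu$, and*
$$
\mathsf J(\Pi)-\mathsf J(\Pi^\Gamma)\ \ge\ \tfrac12\int_0^S\|r_s\|^2\,\mathrm ds+\tfrac12\big(\mathcal L(0)-\mathcal L(\Gamma)\big).
$$

**Convexity.** For the SB, $\bar x_s$ is the gradient of a convex function. The gain available from stirring is exactly the squared distance of $\bar x$ from the fields with this property.

**Proposition 3.** *Let $\nabla f$ be the projection of $\bar x$, in $L^2(\rho_s(z)\,\mathrm dz\,\mathrm ds)$, onto the fields that are gradients of convex functions for almost every $s$. Then*
$$
\mathcal L(0)-\inf_\Gamma\mathcal L(\Gamma)=\int_0^S\|\bar x_s(Z_s)-\nabla f_s(Z_s)\|^2\,\mathrm ds.
$$

The antisymmetric part of $\Gamma$ removes rotation, and the symmetric part enforces convexity. Convexity is a global condition. It links regions separated by gaps of very low density, which a diffusion of size $\sigma$ almost never crosses. The functions $f_s$ appear only in the analysis.

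## 4 Stirred Schrödinger Bridge Matching

> **Algorithm 1.** Input: a coupling $\Pi^0$ of $\mu,\nu$ with $\mathsf J(\Pi^0)<\infty$. For $n=0,1,\dots$:
>
> 1. Form $Z$ from $\Pi^n$ by (2), and compute $\bar x$ and $\zeta$.
> 2. Choose any stirring field with $\mathcal L(0)-\mathcal L(\Gamma)\ge\frac12(\mathcal L(0)-\inf\mathcal L)$.
> 3. Simulate (3) and set $\Pi^{n+1}=(\Pi^n)^\Gamma$.

Step 2 asks for only half of the available decrease, so a valid $\Gamma$ always exists. All results below hold for every valid choice.

**Convergence to the bridge.** Stirring does not change the limit.

**Theorem 4.** *For all $\mu,\nu$ with finite second moments and all $\sigma>0$, the sequence $\mathsf J(\Pi^n)$ is nonincreasing and $\Pi^n\to\Pi^\star$ weakly.*

The next theorem is our main result.

**Theorem 5.** *Let $\mu=e^{-V_0}$ and $\nu=e^{-V_1}$, where $V_i\in C^2$ and $\alpha\,\mathrm{Id}\preceq\nabla^2V_i\preceq\kappa\alpha\,\mathrm{Id}$ for some $\alpha>0$. Suppose that $\alpha\sigma^2\le1$. Then for every $D\ge d$ and every $n$,*
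$$
\mathrm{KL}(\Pi^n|\Pi^\star)\le\max\Big\{\Big(1-\frac{c}{\kappa^8D}\Big)^n\mathrm{KL}(\Pi^0|\Pi^\star),\ \ C\kappa^4e^{-D/(\alpha\sigma^2)}\Big\}.
$$
*In particular, from $\Pi^0=\mu\otimes\nu$, the divergence is at most $\delta\in(0,1)$ as soon as*
$$
n\ \ge\ C\kappa^8\Big(d+\alpha\sigma^2\log\frac{C\kappa}{\delta}\Big)\log\frac{d}{\alpha\sigma^2\delta}.
$$

The parameter $D$ does not enter the algorithm. No warm start, noise annealing or regularity of the iterates is assumed.

**Convergence to optimal transport.** For the transport cost, log-concavity is not needed.

**Theorem 6.** *Suppose that the covariance matrices of $\mu$ and $\nu$ have trace at most $R^2$, and let $\Pi^0=\mu\otimes\nu$.*

*(a) For every $\sigma>0$ and $n\ge1$,*
$$
\mathsf C(\Pi^n)\le\mathsf J(\Pi^n)\le\max\Big\{\frac{91R^2}{\sqrt n},\ 19\,(R^4\sigma^2d)^{1/3}\Big\}.
$$

*(b) Suppose also that $\nu=(\nabla\Phi)_\#\mu$, where $\Phi$ is $L$-smooth and $L^{-1}$-strongly convex on $\mathbb R^d$. Then*
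$$
\mathsf J(\Pi^n)\le\Big(1-\frac1{1025L^2}\Big)^nR^2+\sigma^2d\Big(256L^2+\tfrac12\log\big(1+\tfrac{4R^2}{\sigma^2d}\big)\Big).
$$

Since $\sigma$ can be lowered at no cost in iterations, $O(\delta^{-2})$ iterations give an exact coupling with excess cost at most $\delta R^2$. This holds in every dimension, including for discrete, multimodal or manifold-supported marginals. In case (b), $O(L^2\log(1/\delta))$ iterations suffice.

## 5 Related Work

**Rates for Schrödinger bridge solvers.** Gentiloni Silveri et al. (2025) prove exponential convergence of IMF for strongly or weakly log-concave marginals and a large enough time horizon. Sokolov and Korotin (2025) treat finite state spaces, and Kholkin et al. (2024) study the bidirectional variant. For IPF, Chizat et al. (2024) and Chiarini et al. (2024) obtain rates that degrade polynomially in $\sigma$. The quantity $\|r_s\|^2$ is a one-sided version of the projected Fisher information of Conforti et al. (2023).

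**Rectified Flow.** The closest algorithm is that of Liu (2022), who removes the divergence-free part of the velocity at zero noise. For the quadratic cost, this corresponds to antisymmetric $\Gamma$. Hertrich et al. (2025) show that the gradient constraint still leaves non-optimal fixed points. The symmetric part of $\Gamma$ is what allows Theorem 6(a) to hold for all marginals.

**Dynamics with prescribed marginals.** The form of the stirring term is that of Ma et al. (2015). Albergo et al. (2023) vary a scalar diffusion coefficient at fixed marginals, and Smith et al. (2026) optimize over divergence-free drifts. Improving a transport map by measure-preserving flows goes back to Angenent et al. (2003). Proposition 3 is a variant of the description of the polar cone of monotone maps by Cavalletti and Westdickenberg (2015). Lemma 10 uses displacement convexity in the manner of Otto and Villani (2000).

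**Dual methods.** Gushchin et al. (2024) fit the Schrödinger potential directly, which amounts to solving the dual problem. Vacher and Vialard (2023) obtain linear convergence for semi-dual OT over regular potentials, using Legendre transforms. The intermediate iterates of these methods are not couplings of $\mu$ and $\nu$.

## 6 A Gaussian Example

Theorem 5 is false for IMF itself, even when $\kappa=1$.

**Proposition 7.** *Let $\mu=\nu=\mathrm N(0,\mathrm{Id})$ on $\mathbb R^2$, with $\sigma^2\le1/2$. There is a Gaussian coupling with $\mathrm{KL}(\Pi^0|\Pi^\star)\le C/\sigma^2$ whose IMF iterates satisfy $\mathrm{KL}(\Pi^n|\Pi^\star)\ge1/(100\sigma^2)$ for all $n\le\sigma^{-2}$.*

From the same coupling, Algorithm 1 reaches divergence $1$ in $O(\log(1/\sigma))$ iterations.

## 7 Discussion

The small-noise slowdown of IMF comes from the choice of Markov process, and one further regression removes it.

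Our bounds count outer iterations. They assume that $\bar x$ and $\zeta$ are exact and that (3) is simulated exactly. They do not bound the sample size, the network size or the number of time steps, and $\Gamma$ may need to be large where $\rho$ is small. We report no experiments.

We have not optimized the exponent of $\kappa$ in Theorem 5, and we do not know whether the factor $d$ is necessary. Proposition 2 uses the bilinearity of $x\cdot y$, so the extension to general convex costs proposed by Shi et al. (2023) is not covered.

## Outline of the Appendix

Appendix A lists the known results that we use. Appendix B analyzes one iteration. Appendix C proves Theorems 4 and 6, Appendix D proves Theorem 5, and Appendix E proves Proposition 7. We often omit the index $s$. Inside expectations, functions of $z$ are evaluated at $Z_s$ unless stated otherwise.

## A Standard Results

**(F1) Superposition** (Trevisan, 2016, Theorem 2.5). Suppose a weakly continuous curve of probability measures solves a Fokker–Planck equation whose coefficients are integrable along the curve. Then it is the flow of marginals of a solution of the associated martingale problem.

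**(F2) Entropy** (Ambrosio et al., 2008, Chapter 10). Consider densities with finite second moments.

- If $\partial_s\rho+\operatorname{div}(\rho b)=0$, with $b$ and $\nabla\log\rho$ in $L^2(\rho\,\mathrm dz\,\mathrm ds)$, then $h(\rho_s)$ is absolutely continuous with derivative $-\mathbb E[b\cdot\nabla\log\rho]$.
- If $(Z,\tilde Z)$ is a $W_2$-optimal coupling and the density $p$ of $Z$ has finite Fisher information, then $h(\tilde Z)-h(Z)\le-\mathbb E[\nabla\log p(Z)\cdot(\tilde Z-Z)]$.

**(F3) Strong log-concavity** (see Bakry et al., 2014). Call $p=e^{-V}$ *$\gamma$-concentrated* if $\nabla^2V\succeq\mathrm{Id}/\gamma$. Then, for every density $p'$,
$$
\mathrm{Cov}_p\preceq\mathbb E_p[(\nabla^2V)^{-1}]\preceq\gamma\,\mathrm{Id},\qquad W_2^2(p',p)\le2\gamma\,\mathrm{KL}(p'|p)\le\gamma^2\,\mathbb E_{p'}|\nabla\log(p'/p)|^2.
$$
A $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/(2\gamma)}$. The convolution of $p$ with $\mathrm N(0,\gamma'\mathrm{Id})$ is $(\gamma+\gamma')$-concentrated.

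**(F4) Potentials** (Chewi and Pooladian, 2023). Under the assumptions of Theorem 5, $\Pi^\star$ has Lebesgue density $e^{(x\cdot y-\varphi(x)-\psi(y))/\varepsilon}$, where
$$
\nabla^2\varphi,\ \nabla^2\psi\ \succeq\ \tfrac12\big(\sqrt{4/\kappa+\varepsilon^2\alpha^2}+\varepsilon\alpha\big)\mathrm{Id}\ \succeq\ \kappa^{-1/2}\,\mathrm{Id}.
$$

## B One Iteration

### B.1 The noising process

Put $u=\varepsilon\nabla\log p_s(Z_s|X)=-\frac\sigma s\mathbb E[B_s|X,Z_s]$ and $q=u-\zeta$, so that $r=q-(X-\bar x)$. Then
$$
\mathbb E[u|X]=0,\qquad\mathbb E[q|Z_s]=\mathbb E[r|Z_s]=0,\qquad\|q\|^2+\|\zeta\|^2=\|u\|^2\le\varepsilon d/s.\tag{5}
$$
Write $F(X,Z)=\varepsilon I(X;Z)-\mathbb E[X\cdot Z]$. On couplings of $\mu$ and $\nu$, the functionals $F$ and $\mathsf J$ differ by a constant.

**Lemma 8.** *If $I(X;Y)<\infty$, then*
$$
F(X,Z_s)=F(X,Y)-\tfrac12\int_0^s\big(\|X\|^2+\|\bar x\|^2+\|r\|^2\big),\qquad\varepsilon I(X;Y|Z_s)\le\tfrac12\int_0^s\|r\|^2.
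$$

*Proof.* The densities $\rho_s$ and $p_s(\cdot|x)$ solve continuity equations with velocities $\bar x-\zeta/2$ and $x-u/2$. By (F2) and (5), for $s>0$,
$$
\varepsilon\frac{\mathrm d}{\mathrm ds}I(X;Z_s)=-\mathbb E[X\cdot\zeta]+\tfrac12\|\zeta\|^2-\tfrac12\|u\|^2=\mathbb E[X\cdot q]-\tfrac12\|q\|^2=\tfrac12\|X-\bar x\|^2-\tfrac12\|r\|^2.
$$
The formula of Duncan (1970), applied conditionally on $Y$, gives
$$
\varepsilon I(X;Z_s|Y)=\tfrac12\int_0^s\|X-\mathbb E[X|Y,Z_{s'}]\|^2\,\mathrm ds'\le\tfrac12\int_0^s\|X-\bar x\|^2.
$$
The chain rule reads
$$
I(X;Z_s)+I(X;Y|Z_s)=I(X;Y)+I(X;Z_s|Y).
$$
Together with lower semicontinuity, this shows that $I(X;Z_s)\to I(X;Y)$ as $s\to0$. Integrating the derivative and using $\mathbb E[X\cdot Z_s]=\mathbb E[X\cdot Y]+s\|X\|^2$ gives the first claim. Substituting in the chain rule gives the second. ∎

### B.2 Proof of Proposition 2

*Marginals.* We have $\partial_s\rho=-\operatorname{div}(\rho\bar x)+\frac\varepsilon2\Delta\rho$. Hence $\rho_{S-\tau}$ solves the Fokker–Planck equation of (3) with $\Gamma=0$. Stirring adds to the generator the operator
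$$
g\mapsto\rho^{-1}\sum_{i,j}\partial_j(\rho\,\Gamma_{ij}\partial_ig),
$$
whose integral against $\rho$ vanishes. So $\rho_{S-\tau}$ solves the equation for every $\Gamma$.

The coefficients are integrable by (5), and (F1) gives a solution on $[0,S]$ with these marginals. They are locally Lipschitz for $\tau<S$, so the solution is pathwise unique. Write $Z'_s=U_{S-s}$. Then $Z'_s\sim\rho_s$ and $Z'_0\sim\nu$.

*Loss of information.* By interior parabolic regularity, $Z'_s$ given $X=x$ has a positive $C^{1,2}$ density $p'_s(\cdot|x)$ for $0<s<S$. Set $k_s=p'_s(\cdot|x)/\rho_s$.

Under the law of (3) started from $\rho_S$, the process $N_s=k_s(Z'_s)$ is the conditional expectation of $k_S(Z'_S)$ given $(Z'_{s'})_{s'\le s}$. It is therefore a continuous positive martingale in increasing $s$. Quadratic variation is invariant under time reversal, so $\mathrm d\langle N\rangle_s\ge\varepsilon|\nabla k_s|^2\,\mathrm ds$.

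Apply Itô's formula to $N\log N$, with localization and Jensen's inequality, and integrate over $x$. With $q'=\varepsilon\nabla\log p'_s(Z'_s|X)-\zeta_s(Z'_s)$, we get
$$
\varepsilon I(X;Z'_s)\le\varepsilon I(X;Z_S)-\tfrac12\int_s^S\|q'\|^2.\tag{6}
$$

*Descent.* In this paragraph, functions are evaluated at $Z'$. By (6), the conditional Fisher informations are finite for almost every $s$. Hence $\mathbb E[q'|Z'_s]=0$ and $\mathbb E[q'+\zeta|X]=0$. Put $g=\bar x-m^\Gamma$. Then
$$
\tfrac12\|q'\|^2\ge\mathbb E[(X-g)\cdot q']-\tfrac12\|X-g\|^2=-\mathbb E[X\cdot\zeta]-\tfrac12\|X-g\|^2.
$$
The martingale part of (3) is orthogonal to $X$, so
$$
\mathbb E[X\cdot Z'_s]=\mathbb E[X\cdot Z_S]+\int_s^S\mathbb E[X\cdot(\zeta-g)].
$$
When these two relations are combined with (6), every term that depends on the joint law of $X$ and $Z'$ cancels from the integrand:
$$
F(X,Z'_s)\le F(X,Z_S)+\tfrac12\int_s^S\big(\|X\|^2+\|g\|^2\big).
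$$
Let $s\to0$ using lower semicontinuity, and apply Lemma 8. This gives
$$
F(X,Y)-F(X,Z'_0)\ge\tfrac12\int_0^S\big(\|r\|^2+\|\bar x\|^2-\|g\|^2\big).
$$
Finally, $\int_0^S(\|\bar x\|^2-\|g\|^2)=\mathcal L(0)-\mathcal L(\Gamma)$. ∎

### B.3 Proof of Proposition 3

Let $\mathcal K$ be the closure in $L^2(\rho\,\mathrm dz\,\mathrm ds)$ of the convex cone $\{m^\Gamma\}$. By integration by parts, gradients of convex functions belong to its polar cone.

Conversely, let $g$ belong to the polar cone. Test it against $\Gamma=\chi(s)\eta(z_0-z)E/\rho_s(z)$, where $\chi\ge0$ is a test function, $\eta\ge0$ is a compactly supported mollifier, and $E+E^\top\succeq0$. For almost every $s$ we obtain
$$
\sum_{i,j}E_{ij}\,\partial_j(g_{s,i}*\eta)(z_0)\ge0.
$$
Use countable dense families of $z_0$ and $E$, and a sequence of mollifiers. For almost every $s$, each $g_s*\eta$ then has a symmetric positive semidefinite Jacobian, so it is the gradient of a convex function. This property passes to the $L^1_{\rm loc}$ limit $g_s$.

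Moreau's decomposition now says that $\bar x-\nabla f$ is the projection of $\bar x$ on $\mathcal K$. Its squared norm is $\sup_{m\in\mathcal K}\int_0^S(2\mathbb E[\bar x\cdot m]-\|m\|^2)=\mathcal L(0)-\inf\mathcal L$. ∎

### B.4 The gain of one iteration

For one step of Algorithm 1, set $\mathcal G=\mathsf J(\Pi^n)-\mathsf J(\Pi^{n+1})$ and
$$
w=r+\nabla f-\bar x=u-\zeta-X+\nabla f.
$$
By (5), $\|w\|^2=\|r\|^2+\|\nabla f-\bar x\|^2$. Propositions 2 and 3 and Lemma 8 give
$$
\int_0^S\|w\|^2\le4\mathcal G,\qquad\int_0^S\|r\|^2\le2\mathcal G,\qquad\varepsilon I(X;Y|Z_s)\le\mathcal G\quad(0<s\le S).\tag{7}
$$
For almost every $s$, the function $f_s$ is $\rho_s$-integrable, since it lies between an affine function and $f_s(0)+z\cdot\nabla f_s(z)$. So for any $\tilde Z$ with law $\rho_s$, however it is coupled to $Z_s$,
$$
\mathbb E[\nabla f_s(Z_s)\cdot(\tilde Z-Z_s)]\le\mathbb Ef_s(\tilde Z)-\mathbb Ef_s(Z_s)=0.\tag{8}
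$$
The remaining proofs use the algorithm only through (7) and (8).

## C General Marginals

### C.1 Proof of Theorem 4

The gains are nonnegative, and they are summable because $\mathsf J\ge0$. By (7), $I(X;Y|Z_1)\to0$ along the sequence.

Let $\Pi$ be a weak cluster point, and let $a,b$ be bounded continuous functions. The Gaussian kernel is bounded, positive and continuous, so $\rho_1(z)\,\mathrm{Cov}(a(X),b(Y)|Z_1=z)$ converges pointwise along the subsequence. Its $L^1$ norm tends to zero by Pinsker's inequality. By Fatou's lemma and continuity, the limit vanishes at every $z$.

Taking $z=0$ shows that $e^{-|x+y|^2/(2\varepsilon)}\Pi(\mathrm dx,\mathrm dy)$ is a product measure. Its factors are equivalent to $\mu$ and $\nu$. The characterization in Section 2.1 gives $\Pi=\Pi^\star$. ∎

### C.2 Proof of Theorem 6

Write $\mathsf J=\mathsf J(\Pi^n)$ and $\mathsf C=\mathsf C(\Pi^n)$. Note that $\mathsf J\le\mathsf J(\mu\otimes\nu)\le R^2$.

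Glue two copies $(X,Y)$ and $(\tilde X,\tilde Y)$ of $\Pi^n$ so that $(X,\tilde Y)$ is an OT plan. Let $\tilde Z=\tilde Y+s\tilde X+\sigma B_s$. Then
$$
\mathbb E[X\cdot(\tilde Z-Z_s)]=\mathsf C-\tfrac s2\|X-\tilde X\|^2.
$$
Since $X-\nabla f=q-w$, (5) and (8) give, for almost every $s\le1$,
$$
\mathsf C\le\tfrac s2\|X-\tilde X\|^2+\big(\|w\|+\sqrt{\varepsilon d/s}\big)\big(\|X-\tilde X\|+\|Y-\tilde Y\|\big).\tag{9}
$$
Next, $I(X;Y)\le I(X;Y|Z_s)+h(Z_s)-h(\sigma B_s)$. Use (7), the Gaussian bound on entropy, and $\log(1+t)\le\sqrt t$:
$$
\varepsilon I(X;Y)\le\mathcal G+\frac{\varepsilon d}2\log\Big(1+\frac{4R^2}{\varepsilon sd}\Big)\le\mathcal G+R\sqrt{\varepsilon d/s}.\tag{10}
$$

*(a)* Both $\|X-\tilde X\|$ and $\|Y-\tilde Y\|$ are at most $2R$. Adding (9) and (10),
$$
\mathsf J\le\mathcal G+2sR^2+4R\|w\|+5R\sqrt{\varepsilon d/s}.
$$
Suppose that $\mathsf J\ge19(R^4\varepsilon d)^{1/3}$, and take $s\in[\mathsf J/(16R^2),\mathsf J/(8R^2)]$. The second and fourth terms are then each at most $\mathsf J/4$. So either $\mathcal G\ge\mathsf J/4$, or $\|w\|\ge\mathsf J/(16R)$ almost everywhere on this interval.

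In both cases, using (7), $\mathcal G\ge2^{-14}\mathsf J^3/R^4$. Hence $\mathsf J^{-2}$ increases by at least $2^{-13}R^{-4}$ at each such step. Since $\mathsf J(\Pi^n)$ is nonincreasing and $2^{13/2}<91$, (a) follows.

*(b)* Now $\tilde Y=\nabla\Phi(X)$. With $\Phi^*$ the convex conjugate, $\mathsf C=\mathbb E[\Phi(X)+\Phi^*(Y)-X\cdot Y]$, and the same holds for $(\tilde X,\tilde Y)$. Smoothness applied to the first expression and strong convexity applied to the second give
$$
\|Y-\tilde Y\|^2\le2L\mathsf C,\qquad\|X-\tilde X\|^2\le2L\mathsf C.
$$
For $s\in[1/(4L),1/(2L)]$, (9) yields $\mathsf C\le64L\|w\|^2+256L^2\varepsilon d$. Average over this interval using (7), and add the first bound in (10) at $s=1$.

We obtain $\mathsf J\le1025L^2\mathcal G+\mathsf b$, where $\mathsf b$ is the bias term in the statement. Therefore $\mathsf J(\Pi^{n+1})-\mathsf b\le(1-\frac1{1025L^2})(\mathsf J(\Pi^n)-\mathsf b)$, which gives (b). ∎

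## D Proof of Theorem 5

The algorithm commutes with translations of either marginal, and with a common rescaling of space and $\sigma$. So we assume that $\alpha=1$, that $\varepsilon\le1$, and that $\mu,\nu$ are centered. Put $L=\sqrt\kappa$, and mark objects built from $\Pi^\star$ with a star.

Fix one iterate $\Pi$, and let $H=\mathrm{KL}(\Pi|\Pi^\star)$. Let $\lambda\le1/4$ be a universal constant chosen at the end. The constants $C$ below do not depend on it. Set
$$
\beta=\frac\lambda\kappa,\qquad s_*=\frac{\beta^5}{\kappa^2D},\qquad b=\kappa\sqrt{\varepsilon D},\qquad\mathsf B=\{z:|z|\le12\sqrt{D/\varepsilon}\}.
$$
We will show that $\mathcal G\ge c\,\varepsilon H/(\kappa^8D)$ whenever
$$
H\ge\lambda^{-2}\kappa^4e^{-D/\varepsilon}.\tag{11}
$$
Assume (11) from now on. Split the score as $\zeta=\xi+j$, where
$$
\ell=\varepsilon\log\rho_s^\star,\qquad\xi=\nabla\ell,\qquad j=\varepsilon\nabla\log(\rho_s/\rho^\star_s).
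$$
Section D.1 shows that $\ell$ is almost concave. Section D.2 bounds $H$ in terms of $w$ and $j$. Section D.3 controls $j$.

### D.1 The marginals of the bridge

By (F4), the density of $(X,Y,Z_s)$ under the SB is proportional to
$$
\exp\Big(\frac{x\cdot z-\varphi(x)-s|x|^2/2}\varepsilon\Big)\exp\Big(-\frac{\psi(y)+|z-y|^2/(2s)}\varepsilon\Big).\tag{12}
$$
Thus, under the SB:

- $X$ and $Y$ are independent given $Z_s$.
- The laws of $X$ given $Y$ and of $X$ given $Z_s$ are $\varepsilon L$-concentrated.
- The law of $Y$ given $Z_s$ is $\varepsilon s$-concentrated.
- The law of $Z_s$ given $X$ is $\varepsilon(L+s)$-concentrated.

**Lemma 9.** *Let $s\le s_*$. On $\mathbb R^d$,*
$$
-\mathrm{Id}/s\preceq\nabla^2\ell\preceq L\,\mathrm{Id},\qquad|\xi(z)|\le C\kappa(\sqrt{\varepsilon d}+\varepsilon|z|).
$$
*On $\mathsf B$, we have $|\xi|\le Cb$ and $\nabla^2\ell\preceq(C\lambda/L)\,\mathrm{Id}$.*

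*Proof.* Write $\mathbb E_z$ and $\mathrm{Cov}_z$ for the SB conditioned on $Z_s=z$. From (12),
$$
\xi=\bar x^\star-\mathbb E_z\nabla\psi(Y),\qquad\nabla^2\ell=\frac{\mathrm{Cov}_zX}\varepsilon+\frac{\mathrm{Cov}_zY}{\varepsilon s^2}-\frac{\mathrm{Id}}s.\tag{13}
$$
The global Hessian bounds follow from (F3). Differentiating the constraint that $Y$ has law $\nu$ gives
$$
\nabla\psi(y)=\varepsilon\nabla V_1(y)+\mathbb E^\star[X|Y=y],\qquad\nabla^2\psi(y)\succeq A(y):=\mathrm{Cov}^\star(X|Y=y)/\varepsilon.
$$

*Comparison of conditional laws.* Let $N^2=\mathbb E_z|z-Y-sX|^2$. The mean of $z-Y-sX$ is $-s\xi$, so
$$
N^2\le s^2|\xi|^2+2\varepsilon sd.
$$
The log-ratio of the densities of $X$ given $Z_s=z$ and of $X$ given $Y=y$ has gradient $(z-y-sx)/\varepsilon$. Let $W(y)$ be the $W_2$ distance between these two laws. By (F3) and conditional independence,
$$
\mathbb E_zW(Y)^2\le L^2N^2.\tag{14}
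$$

*The gradient.* By (13) and (14), $|\xi|\le LN+\varepsilon\,\mathbb E_z|\nabla V_1(Y)|$. The map $\nabla V_1$ is $\kappa$-Lipschitz with mean zero under $\nu$, and $\bar x^\star$ is $L$-Lipschitz with mean zero under $\rho^\star_s$. Therefore
$$
|\nabla V_1(y)|\le\kappa(|y|+\sqrt d),\qquad|\bar x^\star(z)|\le L(|z|+3\sqrt d).
$$
It follows that $\mathbb E_z|Y|\le|z|+N+s\,\mathbb E_z|X|\le2|z|+N+4\sqrt d$, and so
$$
|\xi|\le2\kappa\big(s|\xi|+\sqrt{2\varepsilon sd}\big)+\varepsilon\kappa(2|z|+5\sqrt d).
$$
Since $2\kappa s\le1/2$, both bounds on $\xi$ follow. On $\mathsf B$ we also get $N^2\le C\varepsilon sD$, because $s\kappa^2\le1$.

*The Hessian on $\mathsf B$.* We have $0\preceq A\preceq L\,\mathrm{Id}$. The first inequality in (F3) gives
$$
\mathrm{Cov}_zY\preceq\varepsilon s\,\mathbb E_z(\mathrm{Id}+sA(Y))^{-1}\preceq\varepsilon s\big(\mathrm{Id}-s\,\mathbb E_zA(Y)+s^2L^2\,\mathrm{Id}\big).
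$$
In any direction, the two laws compared in (14) have standard deviations at most $\sqrt{\varepsilon L}$, and these differ by at most $W(y)$. Hence, by (13),
$$
\nabla^2\ell\preceq\frac{\mathrm{Cov}_zX}\varepsilon-\mathbb E_zA(Y)+sL^2\,\mathrm{Id}\preceq\big(2\sqrt{L/\varepsilon}\,LN+sL^2\big)\mathrm{Id}\preceq CL^2\sqrt{sD}\,\mathrm{Id}.
$$
For $s\le s_*$, this is at most $(C\lambda/L)\,\mathrm{Id}$. ∎

We also need a tail bound. Applying (F3) to each of the three terms of (2) gives $\mathbb E|Z_s|^4\le Cd^2$ and $\mathbb P(Z_s\notin\mathsf B)\le3e^{-4D/\varepsilon}$, for every coupling $\Pi$. Note that $d\,e^{-2D/\varepsilon}\le\varepsilon e^{-D/\varepsilon}$. By Cauchy–Schwarz, Lemma 9 and (11), any $Z,\tilde Z$ with law $\rho_s$ satisfy
$$
L\,\mathbb E\big[|\tilde Z-Z|^2\mathbf 1_{(Z,\tilde Z)\notin\mathsf B^2}\big]\le C\lambda\varepsilon H,\qquad\|\xi\,\mathbf 1_{Z\notin\mathsf B}\|^2\le C\beta^2\varepsilon H.\tag{15}
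$$

### D.2 Comparison with the bridge

**Lemma 10.** *Let $K_s=\mathrm{KL}(\rho_s|\rho^\star_s)$. Then $K_s\le sLH$, and for almost every $s\le s_*$,*
$$
(1-C\lambda)\,\varepsilon H\le\mathcal G+4\sqrt{\varepsilon LH}\,(\|w\|+\|j\|).
$$

*Proof.* Write $Z=Z_s$. Let $G$ and $G'$ be the divergences of the laws of $(X,Z)$ and $(Y,Z)$ from their SB counterparts. Both are at most $H$. By (12) and the chain rule,
$$
H=I(X;Y|Z)+G+G'-K_s.\tag{16}
$$

*A competitor with the same marginals.* Sample $\tilde Y\sim\nu$. Given $\tilde Y$, couple $\tilde X\sim\Pi(\cdot|\tilde Y)$ and $X^\star\sim\Pi^\star(\cdot|\tilde Y)$ optimally. By (F3), $\|\tilde X-X^\star\|^2\le2\varepsilon LH$. Set
$$
\tilde Z=\tilde Y+s\tilde X+\sigma B_s,\qquad Z^\star=\tilde Y+sX^\star+\sigma B_s.
$$
Given $(\tilde X,X^\star,\tilde Y)$, these are Gaussians with divergence $s|\tilde X-X^\star|^2/(2\varepsilon)$. Let $\tilde G$ be the divergence of the law of $(X^\star,\tilde Z)$ from that of $(X^\star,Z^\star)$. Data processing gives
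$$
K_s,\ G',\ \tilde G\le sLH.\tag{17}
$$
The pair $(X^\star,\tilde Z)$ has marginals $\mu$ and $\rho_s$, as does $(X,Z)$.

*Displacement convexity.* Realize these two pairs with $X^\star=X$, and with $Z,\tilde Z$ optimally coupled given $X$. Put $\Delta=\tilde Z-Z$. The triangle inequality through the SB conditional law, together with (F3), gives
$$
\|\Delta\|\le\sqrt{2\varepsilon(L+s)}\,\big(\sqrt G+\sqrt{\tilde G}\big)\le4\sqrt{\varepsilon LH}.
$$
By (12), $\log p^\star_s(z|x)$ is the sum of $x\cdot z/\varepsilon$, a function of $x$ and a function of $z$. These two functions have bounded Hessians, so they are integrable, and they cancel in $G-\tilde G$. By (F2),
$$
\varepsilon(G-\tilde G)=\varepsilon\big(h(\tilde Z|X)-h(Z|X)\big)+\mathbb E[X\cdot\Delta]\le\mathbb E[(X-u)\cdot\Delta].
$$
Now $X-u=\nabla f-w-j-\xi$, and the term with $\nabla f$ is nonpositive by (8). Since $Z$ and $\tilde Z$ have the same law and $\mathsf B$ is convex, Lemma 9 and (15) give
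$$
-\mathbb E[\xi\cdot\Delta]=\mathbb E\big[\ell(\tilde Z)-\ell(Z)-\nabla\ell(Z)\cdot\Delta\big]\le C\lambda\varepsilon H.
$$
Hence $\varepsilon(G-\tilde G)\le(\|w\|+\|j\|)\|\Delta\|+C\lambda\varepsilon H$. Insert this into (16), and use (7), (17) and $sL\le\lambda$. ∎

### D.3 The score of the intermediate marginal

**Lemma 11.** $\displaystyle\int_0^{s_*}\|j\|^2\,\mathrm ds\le16\,\mathcal G+C\lambda s_*\varepsilon H/L$.

*Proof.* Let $v=\bar x-\bar x^\star$ and $\Omega^2=2\varepsilon LH$. The velocities of $\rho_s$ and $\rho^\star_s$ differ by $v-j/2$, so
$$
\varepsilon\frac{\mathrm dK_s}{\mathrm ds}=\mathbb E[v\cdot j]-\tfrac12\|j\|^2.\tag{18}
$$
To justify (18), write $\varepsilon K_s=-\varepsilon h(Z_s)-\mathbb E\ell(Z_s)$, and apply (F2) and Itô's formula. Locally uniformly in $s>0$, the Hessian of $\ell$ is bounded, and $\partial_s\ell$ grows at most quadratically by the Fokker–Planck equation.

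We claim that
$$
\mathbb E[v\cdot j]\le\tfrac14\|j\|^2+2\|r\|^2+C\beta\Omega^2\qquad(s\le s_*).\tag{19}
$$
Granting this, integrate (18) over $[s_1,s_*]$, absorb the term $\|j\|^2$, and let $s_1\to0$. Since $K_{s_1}\to0$ and $K_{s_*}\ge0$,
$$
\int_0^{s_*}\|j\|^2\le8\int_0^{s_*}\|r\|^2+Cs_*\beta\Omega^2.
$$
This is the lemma, by (7) and $\beta\Omega^2=2\lambda\varepsilon H/L$. It remains to prove (19).

*Preliminaries.* Let $\omega(z)$ be the $W_2$ distance between the laws of $X$ given $Z_s=z$ under $\Pi$ and under $\Pi^\star$. Let $\Sigma,\Sigma^\star$ be their covariances, and let $\hat r^2=\mathbb E[|r|^2\mid Z_s=z]$. By (F3) and data processing,
$$
|v|\le\omega,\qquad\|\omega\|\le\Omega,\qquad\operatorname{tr}\Sigma^\star\le\varepsilon Ld\le b^2.
$$
Differentiating Bayes' formula gives $\varepsilon\nabla\bar x=\mathbb E[(X-\bar x)q^\top|Z_s]$, and hence
$$
\varepsilon\nabla v=\Sigma-\Sigma^\star+\mathbb E[(X-\bar x)r^\top|Z_s].\tag{20}
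$$
For a locally Lipschitz field $g\in L^2(\rho_s)$ with $\operatorname{div}g\in L^1(\rho_s)$, integration by parts gives
$$
\mathbb E[g\cdot j]=-\mathbb E[\varepsilon\operatorname{div}g+g\cdot\xi].\tag{21}
$$

Put $a=b/\beta$. Split $v=v_0+v_1$, where $v_0$ is the projection of $v$ on the centered ball of radius $a$. Almost everywhere, $\nabla v_i=P_i\nabla v$ for symmetric matrices $0\preceq P_i\preceq\mathrm{Id}$, with $P_1=0$ where $|v|\le a$. By (20), both Jacobians are integrable.

*The large part.* For all vectors $e$ and $r$, we have $e^\top P_1e+r^\top P_1e\ge-|r|^2/4$. So (20) gives
$$
-\varepsilon\operatorname{div}v_1\le\tfrac14\hat r^2+b^2\mathbf 1_{|v|>a}.
$$
Apply (21) to $v_1$, and use Lemma 9, (15) and Markov's inequality:
$$
\mathbb E[v_1\cdot j]\le\tfrac14\|r\|^2+\frac{b^2\Omega^2}{a^2}+\frac{Cb\,\Omega^2}a+C\beta\Omega^2\le\tfrac14\|r\|^2+C\beta\Omega^2.\tag{22}
$$

*The small part.* Let $\theta=\log(\rho_s/\rho_s^\star)$, and let $\chi$ be $\theta$ truncated to $[-\beta,\beta]$. We have $K_s=\mathbb E[\theta+e^{-\theta}-1]$ and $\theta+e^{-\theta}-1\ge\frac13\min(\theta^2,1)$. Hence $\|\chi\|^2\le3K_s\le3sLH$, and the choice of $s_*$ gives
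$$
b\|\chi\|\le2\beta^{5/2}\Omega.\tag{23}
$$
Almost everywhere, $\varepsilon\nabla\chi=j\,\mathbf 1_{|\theta|<\beta}$. Applying (21) to $\chi v_0$ and rearranging,
$$
\mathbb E[v_0\cdot j]=\mathbb E\big[(\mathbf 1_{|\theta|\ge\beta}-\chi)\,v_0\cdot j\big]-\mathbb E[\chi\,\varepsilon\operatorname{div}v_0]-\mathbb E[\chi\,v_0\cdot\xi].\tag{24}
$$

For the first term of (24), use $|v_0|\le a$ and $|\mathbf 1_{|\theta|\ge\beta}-\chi|\le2|\chi|/\beta$. By (23), the term is at most
$$
4\sqrt\beta\,\Omega\,\|j\|\le\tfrac14\|j\|^2+16\beta\Omega^2.
$$

For the second term, the square roots of $\operatorname{tr}(P_0\Sigma)$ and $\operatorname{tr}(P_0\Sigma^\star)$ differ by at most $\omega$, and $(\operatorname{tr}\Sigma)^{1/2}\le b+\omega$. So (20) gives $|\varepsilon\operatorname{div}v_0|\le(2b+\omega)(\omega+\hat r)$. The term is therefore at most
$$
(2b\|\chi\|+\beta\Omega)(\Omega+\|r\|)\le\|r\|^2+C\beta\Omega^2.
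$$

The third term is at most $\Omega\,(Cb\|\chi\|+\|\xi\mathbf 1_{Z_s\notin\mathsf B}\|)\le C\beta\Omega^2$, by Lemma 9, (15) and (23).

Adding these three bounds to (22) proves (19). ∎

### D.4 Conclusion

By Lemma 10 and Young's inequality, for almost every $s\le s_*$,
$$
\big(\tfrac34-C\lambda\big)\varepsilon H\le\mathcal G+32L\big(\|w\|^2+\|j\|^2\big).
$$
Average over $(0,s_*)$, using (7) and Lemma 11:
$$
\big(\tfrac34-C\lambda\big)\varepsilon H\le\frac{641L}{s_*}\,\mathcal G.
$$
Fix $\lambda$ so that $C\lambda\le1/4$. Since $L/s_*\le\lambda^{-5}\kappa^8D$, we obtain $\mathcal G\ge c\,\varepsilon H/(\kappa^8D)$.

By (1), the divergence therefore contracts by the factor $1-c/(\kappa^8D)$ at every iteration where (11) holds, and it never increases. This proves the first assertion.

For the second, (1) gives $\mathrm{KL}(\mu\otimes\nu|\Pi^\star)\le\mathbb E^\star[X\cdot Y]/\varepsilon\le d/\varepsilon$. It suffices to take $D=d+\varepsilon\log(C\kappa^4/\delta)$. ∎

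## E Proof of Proposition 7

Identify $\mathbb R^2$ with $\mathbb C$. For $k=|k|e^{i\theta}$ with $|k|<1$, let $\Pi_k$ be the coupling $Y=kX+\sqrt{1-|k|^2}\,N$, where $N$ is an independent standard Gaussian. The SB corresponds to the real number $k_\star\in(0,1)$ with $1-k_\star^2=\varepsilon k_\star$. Comparing conditional means,
$$
\mathrm{KL}(\Pi_k|\Pi^\star)\ge\frac{|k-k_\star|^2}{\varepsilon k_\star}\ge\frac{(\operatorname{Im}k)^2}\varepsilon.
$$

Put $p=2\operatorname{Re}k+\varepsilon$. Each coordinate of the bridge $\mathbf X_t$ has variance $v_t=1-t(1-t)(2-p)$. The Markovian drift $(\mathbb E[Y|\mathbf X_t]-\mathbf X_t)/(1-t)$ is multiplication by $(v_t'-\varepsilon+2i\operatorname{Im}k)/(2v_t)$. Since $v_0=v_1=1$, one IMF step maps $k$ to
$$
k'=\exp\big((i\operatorname{Im}k-\varepsilon/2)\,T(p)\big),\qquad T(p)=\int_0^1\frac{\mathrm dt}{v_t}.
$$
For $p\ge0$ we have $T\le2$ and $|(\log T)'|\le1/2$. Moreover $T(2\cos\theta)=\theta/\sin\theta$.

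Suppose that $|k|\ge e^{-\varepsilon}$ and $0<\theta<\pi/2$. Then $|p-2\cos\theta|\le\varepsilon$, so
$$
|k'|\ge e^{-\varepsilon},\qquad e^{-3\varepsilon/2}\le\theta'/\theta\le e^{\varepsilon/2}.
$$
Start from $k_0=e^{-\varepsilon+0.9i}$, for which the Gaussian formula gives $\mathrm{KL}(\Pi_{k_0}|\Pi^\star)\le C/\varepsilon$. By induction, $\theta_n\in[0.2,1.5]$ for all $n\le1/\varepsilon$. Hence $\operatorname{Im}k_n\ge e^{-1/2}\sin0.2>1/10$. ∎
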